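\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb,bm,fullpage}

\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ones}{\bm{1}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\eu}{\mathrm{e}}

\title{On Polytopes with Few Inequalities and Near-Maximal Rank\\ with respect to Split and Lattice Closures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A polytope in $[0,1]^n$ has rank at most $\lceil n/t\rceil$ with respect to $t$-branch split cuts and $t$-dimensional lattice cuts. Dash and Dubey showed that $O(n)$ inequalities suffice to reach a constant fraction of this bound, and asked how close to $n$ the split rank of such a polytope can be. We show that the upper bound is attained asymptotically. We give a polytope defined by the variable bounds and at most $\sqrt n+1$ further inequalities whose $t$-dimensional lattice rank is $n/t-O(\sqrt n\log^5 n)$ for every fixed $t$. In particular, its split rank is $n-O(\sqrt n\log^5 n)$. For rank $(1-o(1))n/t$, polylogarithmically many further inequalities are enough. These polytopes contain integer points, and for the first result this is necessary: a polytope with $M$ inequalities and empty integer hull has split rank at most $n+1-\Omega(n/\log M)$. We also give polytopes with empty integer hull, $O(n)$ inequalities and $t$-dimensional lattice rank at least $(1-\varepsilon)n/t$, for all fixed $t$ and $\varepsilon>0$.
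\end{abstract}

\section{Introduction}

The split rank of a polyhedron measures how many rounds of split cuts separate it from its integer hull. Let $P\subseteq\R^n$ be a polyhedron and let $P_I=\conv(P\cap\Z^n)$. Each pair $\pi\in\Z^n$, $\pi_0\in\Z$ yields a relaxation of $P_I$, namely the convex hull of the points of $P$ with $\pi x\le\pi_0$ or $\pi x\ge\pi_0+1$. The intersection of these relaxations is the \emph{split closure} $SC(P)$ of Cook, Kannan and Schrijver \cite{cks}. The \emph{split rank} of $P$ is the number of iterations of $SC$ needed to reach $P_I$.

Bhardwaj and Narayanan \cite{bn} recently proved that the split rank of a rational polyhedron is polynomial in its encoding length. In $[0,1]^n$ the split rank is at most $n$ by a result of Balas \cite{balas}, and Cornu\'ejols and Li \cite{cl} attained this value with $2^n$ inequalities. Dash and Dubey \cite{dd} extended both facts to $t$-branch split cuts \cite{lr} and $t$-dimensional lattice cuts \cite{ddg}, for which the extremal value is $\lceil n/t\rceil$.

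The main theorem of \cite{dd} concerns polytopes with few inequalities. Building on Buresh-Oppenheim et al.\ \cite{bghmp}, it shows that Tseitin polytopes of suitable expanders have $n$ variables, $O(n)$ inequalities, empty integer hull and $t$-dimensional lattice rank $\Omega(n)$ for fixed $t$. With the graphs used there, the bound is $0.08n$ for $t=1$ and is below $0.13n/t$ for every $t$. We know of no stronger published bound for polytopes with polynomially many inequalities. Dash and Dubey ask whether the bound on split rank can be raised to $n-O(1)$, and observe that this would require a nonempty integer hull.

In this work we determine the largest possible rank up to a lower-order term. For every $r\le\sqrt n$ we give a polytope with $r+1$ inequalities besides the variable bounds whose $t$-dimensional lattice rank is at least
\[
\frac1t\Big(n-O\big(\tfrac nr\log^5 n\big)\Big).
\]
The same polytope serves for all fixed $t$. For $r=\lfloor\sqrt n\rfloor$, the gap to the upper bound falls from $\Theta(n)$ to $O(\sqrt n\log^5n)$. We do not settle whether a constant gap is possible.

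We also prove two results on polytopes with empty integer hull. The first raises the bound of \cite{dd} to $(1-\varepsilon)n/t$, still with $O(n)$ inequalities. The second shows that polytopes with empty integer hull need $2^{\Omega(\sqrt n/\log^5n)}$ inequalities to match the split rank of our main example.

Our main example is modeled on the mixed-integer pyramid of infinite split rank in \cite{cks} and its higher-dimensional versions \cite{lr,dg}. We replace its integer variables by sums of binary variables, and its continuous variable by a random linear form in the same binary variables. Conforti et al.\ \cite{cdsfg} showed that a pure integer pyramid of height $h$ has split rank $\Omega(\log h)$, and we too follow a height that decays geometrically. Random coefficients with dense subset sums and no good Diophantine approximation were used by Rothvo\ss{} and Sanit\`a \cite{rs} to bound Chv\'atal rank. The sharp leading constant comes from a general principle: one round of $t$-dimensional lattice cuts costs at most $t$ bits of entropy.

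Section~\ref{sec:prelim} contains the definitions and the formal statements. Section~\ref{sec:bounds} proves the entropy principle and the two results on empty integer hulls. Section~\ref{sec:proof} proves the main theorem.

\section{Preliminaries}\label{sec:prelim}

We write $\log$ for the binary logarithm, $e^i$ for the $i$th unit vector and $\ones$ for the all-ones vector. We put $x(S)=\sum_{i\in S}x_i$, and $\|a\|_\Z$ denotes the distance from $a\in\R$ to the nearest integer.

\begin{definition}
The \emph{$t$-dimensional lattice closure} of a convex set $P\subseteq[0,1]^n$ is
\[
tLC(P)=\bigcap_{\Pi\in\Z^{t\times n}}\conv\{x\in P:\Pi x\in\Z^t\}.
\]
Its $j$th iterate is $tLC^j(P)$. The \emph{$t$-dimensional lattice rank} of $P$ is the least $j$ with $tLC^j(P)=P_I$.
\end{definition}

The \emph{$t$-branch split closure} is defined in the same way, with $\Pi x\in\Z^t$ replaced by the weaker requirement that $x$ satisfy $t$ given split disjunctions. It contains $tLC(P)$, and for $t=1$ both closures equal $SC(P)$. Hence all our lower bounds hold for the $t$-branch split rank and, with $t=1$, for the split rank. Both ranks are at most $\lceil n/t\rceil$ \cite[Theorem 2]{dd}.

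Our main result is the following.

\begin{thm}\label{thm:main}
There is an absolute constant $C$ with the following property. For all large $n$ and all integers $1\le r\le\sqrt n$, there is a rational polytope $P_{n,r}$, defined by $0\le x\le\ones$ and $r+1$ further inequalities of polynomial encoding length, such that for every $t\ge1$ and $n\ge n_0(t)$ its $t$-dimensional lattice rank is at least
\[
\frac1t\Big(n-C\,\frac nr\log^5n\Big).
\]
\end{thm}

The choices $r=\lfloor\sqrt n\rfloor$ and $r=\lceil\log^6n\rceil$ give the next statement.

\begin{cor}
Fix $t$. With at most $\sqrt n+1$ inequalities besides the variable bounds, the $t$-dimensional lattice rank can be $n/t-O(\sqrt n\log^5n)$. With $O(\log^6n)$ such inequalities it can be $(1-o(1))n/t$.
\end{cor}

The next two theorems concern the setting of \cite{dd}, where the integer hull is empty.

\begin{thm}\label{thm:empty}
Fix $t\ge 1$ and $0<\varepsilon<1$. For all large $n$ there is a polytope in $[0,1]^n$ with $O(n)$ inequalities, empty integer hull, and $t$-dimensional lattice rank at least $(1-\varepsilon)n/t$.
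\end{thm}

\begin{thm}\label{thm:upper}
Let $P$ be defined by $0\le x\le\ones$ and $M\ge1$ further inequalities. If $P_I=\emptyset$, then the split rank of $P$ is at most $n+1-n/(16\ln(9M))$.
\end{thm}

We will use four known results. The first is the \emph{$t$-rounding property}.

\begin{prop}[{\cite[Theorem 3]{dd}}]\label{prop:round}
Let $P\subseteq[0,1]^n$ be convex, and let $x\in\{0,\frac12,1\}^n$ have at least $t$ fractional coordinates. Suppose that, for each set $J$ of at most $t$ fractional coordinates, $P$ contains the two points obtained from $x$ by setting all coordinates in $J$ to $0$, or all to $1$. Then $x\in tLC(P)$.
\end{prop}

This is stated for polytopes in \cite{dd}. It extends to convex sets by passing to the convex hull of the rounded points.

\begin{prop}[Doignon \cite{doignon}]\label{prop:doignon}
If every $2^t$ or fewer members of a finite family of convex sets in $\R^t$ have a common integer point, then all members do.
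\end{prop}

\begin{prop}[Khinchine's flatness theorem, see \cite{kl}]\label{prop:flat}
For each $t$ there is $\Lambda=\Lambda(t)>0$ such that, for $1\le d\le t$, every convex body $K\subseteq\R^d$ without integer points satisfies $\max_{x,y\in K}g(x-y)\le\Lambda$ for some nonzero $g\in\Z^d$.
\end{prop}

\begin{prop}[Raikov's inequality, see \cite{kneser}]\label{prop:raikov}
Nonempty compact subsets $A,B$ of the circle $\R/a\Z$ satisfy $|A+B|\ge\min\{a,|A|+|B|\}$, where $|\cdot|$ is Lebesgue measure.
\end{prop}

\section{Bounds on rank}\label{sec:bounds}

Proposition~\ref{prop:round} says that a round of lattice cuts uses up at most $t$ fractional coordinates. We need an analogue in which the cube is replaced by an arbitrary integral polytope. The right substitute for the number of fractional coordinates is entropy.

\begin{definition}
Let $X\subseteq\Z^n$ be finite and nonempty. For a probability distribution $\nu$ on $X$, let $\bar\nu$ be its mean and $\Ent(\nu)$ its Shannon entropy in bits. For $x\in\conv(X)$ put $H_X(x)=\max\{\Ent(\nu):\bar\nu=x\}$.
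\end{definition}

\begin{thm}\label{thm:entropy}
Let $x\in\conv(X)$ and $\Pi\in\Z^{t\times n}$. There is a random point $y\in\conv(X)$, taking finitely many values, such that $\Pi y\in\Z^t$ always, $\E y=x$, and $\E H_X(y)\ge H_X(x)-t$.
\end{thm}

\begin{proof}
Let $D(\nu\|\mu)=\sum_v\nu(v)\log(\nu(v)/\mu(v))$. We first show that for every distribution $\mu$ with support $X$,
\begin{equation}\label{eq:kl}
\text{there is a distribution $\nu$ on $X$ with } \Pi\bar\nu\in\Z^t\text{ and }D(\nu\|\mu)\le t.
\end{equation}
We use an integer centerpoint, as in Basu and Oertel \cite{bo}. Consider the sets $Y\subseteq X$ with $\mu(Y)>1-2^{-t}$. Any $2^t$ of them intersect, so by Proposition~\ref{prop:doignon} some $w\in\Z^t$ lies in $\conv(\Pi Y)$ for all of them.

If a closed halfspace $\mathcal H$ contains $w$, then $\mu\{v:\Pi v\in\mathcal H\}\ge2^{-t}$, since otherwise the complement would be one of the sets $Y$. Conditioning $\mu$ on this event gives $\nu$ with $D(\nu\|\mu)\le t$ and $\Pi\bar\nu\in\mathcal H$. Thus the compact convex set $\{\Pi\bar\nu:D(\nu\|\mu)\le t\}$ meets every closed halfspace containing $w$. It therefore contains $w$, which proves (\ref{eq:kl}).

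Now let
\[
K=\conv\{(\bar\nu,\Ent(\nu)):\Pi\bar\nu\in\Z^t\}+\{(0,h):h\le0\}.
\]
This set is closed and convex, and it projects onto $\conv(X)$. It suffices to show that $(x,H_X(x)-t)\in K$. If not, a hyperplane strictly separates this point from $K$, and it cannot be vertical. So there is $a\in\R^n$ such that
\[
a\bar\nu+\Ent(\nu)<ax+H_X(x)-t\quad\text{whenever }\Pi\bar\nu\in\Z^t.
\]
Put $Z=\sum_{v\in X}2^{av}$ and $\mu(v)=2^{av}/Z$. Every $\nu$ satisfies $a\bar\nu+\Ent(\nu)=\log Z-D(\nu\|\mu)$. Since $D\ge0$, the right-hand side above is at most $\log Z-t$. For the distribution in (\ref{eq:kl}), the left-hand side is at least $\log Z-t$. This is a contradiction.
\end{proof}

Theorem~\ref{thm:entropy} will be applied in Section~\ref{sec:proof}. We next treat polytopes with empty integer hull. Lower bounds of the form $(1-\varepsilon)n$ are known for complexity measures of resolution \cite{pi,bi,bt}. From Beck and Impagliazzo \cite{bi} we borrow the encoding of a residue as a sum of many bits. We apply it to the vertices of a Tseitin contradiction, and we alternate rounding and averaging as in \cite{bghmp,dd}.

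\begin{proof}[Proof of Theorem~\ref{thm:empty}]
Let $\kappa=\varepsilon/5$. There is an even $d$ such that, for all large $N$, some connected $d$-regular graph $G$ on $N$ vertices has an edge between any two disjoint sets of at least $\kappa N$ vertices. Random regular graphs have this property by the expander mixing lemma; see \cite{hlw}. Every set $O$ of at least $3\kappa N$ vertices then induces exactly one component with at least $\kappa N$ vertices. We call it the \emph{giant} of $O$.

Let $p=2^{d-1}$ and $\ell=\lceil(2p+t)/\kappa\rceil$, and let $N$ be the largest odd integer with $N\ell\le n$. A \emph{label} of a vertex is an odd subset of its incident edges. We identify the labels of each vertex with the residues modulo $p$. An edge is \emph{consistent} if it belongs to both or neither of the labels of its ends. As $N$ is odd, no labeling makes all edges consistent.

Give each vertex a block of $\ell$ variables, whose sum modulo $p$ encodes its label, and fix the unused variables to $0$. For each edge, and each 0-1 assignment $a$ to its two blocks that makes it inconsistent, impose
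\[
\sum_{i:a_i=0}x_i+\sum_{i:a_i=1}(1-x_i)\ge1 .
\]
The resulting polytope $P\subseteq[0,1]^n$ has $O(n)$ inequalities and no integer point.

Call $x\in\{0,\frac12,1\}^{N\ell}$ a \emph{state} if there are a set $O$ of at least $3\kappa N$ vertices and an edge set $F$ such that:
\begin{enumerate}
\item each block of $O$ has at least $2p+t$ fractional coordinates;
\item each other block is integral and encodes the set of edges of $F$ at its vertex;
\item $F$ has odd degree at all vertices but one, and that vertex lies in the giant of $O$.
\end{enumerate}
Every state lies in $P$, since an edge either is consistent or has at least two fractional coordinates in its blocks. The point $\frac12\ones$ is a state because $G$ is connected and $N-1$ is even.

Take a state with $|O|\ge3\kappa N+t$ and round at most $t$ of its fractional coordinates. We claim that the result is a convex combination of states. Remove from $O$ the at most $t$ vertices that now violate the first condition, obtaining $O'$. The giant of $O'$ lies in the giant of $O$. We can therefore move the exceptional vertex into the giant of $O'$ by taking the symmetric difference of $F$ with a path inside $O$. This changes no edge at a vertex outside $O$.

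The new set $F$ prescribes a label for each vertex of $O\setminus O'$. Its block still has $f\ge2p$ fractional coordinates, and the label prescribes, modulo $p$, how many of them must become $1$. One admissible number is at most $f/2$ and another is at least $f/2$. By symmetry, $\frac12\ones\in\R^f$ is a convex combination of admissible completions. Completing the blocks independently proves the claim.

Start from $\frac12\ones$. A vertex leaves $O$ only after more than $\ell-2p-t$ of its coordinates have been rounded. So the step above can be performed
\[
j=\big\lfloor(\ell-2p-t)\big((1-3\kappa)N-t\big)/t\big\rfloor
\]
times along every branch. Proposition~\ref{prop:round}, convexity and backward induction give $\frac12\ones\in tLC^j(P)$. Finally, $j\ge(1-5\kappa)n/t$ for large $n$.
\end{proof}

The next proof can be read as a strategy for the Prover in the game of Pudl\'ak and Impagliazzo \cite{pi}.

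\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For a nonempty face $F$ of the cube, let $\rho(F)$ be the least $j$ with $SC^j(P)\cap F=\emptyset$. Let $F',F''$ be opposite facets of $F$. If $SC^j(P)$ misses $F'$, then $SC^{j+1}(P)\cap F\subseteq F''$. Hence
\begin{equation}\label{eq:rec}
\rho(F)\le\max\{\rho(F')+1,\rho(F'')\}.
\end{equation}
Vertices have $\rho=0$, so $\rho(F)\le\dim F$.

Put $q=8\ln(9M)$ and $\phi(F)=\rho(F)-(1-\frac1{2q})\dim F$. Suppose the theorem fails, so that $\phi([0,1]^n)>1$. Among the faces maximizing $\phi$, choose $F$ of least dimension $d$. Then $j^*=\rho(F)-1$ satisfies $(1-\frac1{2q})d<j^*<d$.

Consider one of the $M$ inequalities. After complementing and reordering the free variables of $F$, it reads $\sum_{i=1}^da_iy_i\ge a_0$ with $a_1\ge\dots\ge a_d\ge0$. Fix $y_1,\dots,y_{j^*}$ in this order. Set $y_j=0$ if this lowers $\rho$ by at most one. Otherwise set $y_j=1$, which by (\ref{eq:rec}) does not lower $\rho$. If $o_j$ ones have been chosen after $j\ge1$ steps, the current face has $\phi$-value at least $\phi(F)+o_j-\frac j{2q}$. The choice of $F$ gives $o_j<\frac j{2q}$.

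The last face has $\rho\ge1$, so it meets $P$. The inequality therefore holds at its vertex $\bar y$ with all remaining variables equal to $1$. For $j^*<j\le d$ we have $j-j^*<\frac j{2q}$. Thus, for every $j\ge1$, fewer than $j/q$ of the first $j$ coordinates of $\bar y$ equal $1$.

Since $q\ge4$, summation by parts shows that the inequality holds at every vertex $y$ of $F$ with $y_1+\dots+y_j\ge j/4$ for all $q<j\le d$. By Hoeffding's inequality, a uniformly random vertex of $F$ violates it with probability at most
\[
\sum_{j>q}\eu^{-j/8}<9\eu^{-q/8}=1/M .
\]
So some vertex of $F$ satisfies all $M$ inequalities, contradicting $P_I=\emptyset$.
\end{proof}

\section{Near-maximal lower bound on rank}\label{sec:proof}

We now prove Theorem~\ref{thm:main}. Throughout, $n$ is large and
\[
L=\log n,\qquad \ell=\lceil n/r\rceil,\qquad b=\lceil\ell L^3\rceil,\qquad\eta=2^{-b}.
\]
Note that $r\le\sqrt n\le\ell$. Partition $\{1,\dots,n\}$ into nonempty \emph{groups} $G_1,\dots,G_r$ of size at most $\ell$. We will choose $c\in[0,1]^n$ in Lemma~\ref{lem:coef}. By the pigeonhole principle, there are integers $\beta_1,\dots,\beta_r$ and a multiple $\delta$ of $\eta$ such that
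\[
X=\{x\in\{0,1\}^n:\ x(G_s)=\beta_s\text{ for all }s,\ \ \delta-\eta\le cx\le\delta\}
\]
satisfies
\begin{equation}\label{eq:size}
\log|X|\ge n-r\log(n+1)-\log(n/\eta)\ge n-2b.
\end{equation}
Put $u_s(x)=x(G_s)-\beta_s$, and call $z(x)=cx-\delta$ the \emph{height} of $x$.

\begin{definition}
The polytope $P=P_{n,r}$ consists of the points $x\in[0,1]^n$ with
\[
z(x)\le1-u_s(x)\quad(s=1,\dots,r),\qquad\qquad z(x)\le\sum_{s=1}^ru_s(x).
\]
\end{definition}

An integer point of $P$ with positive height would have $u_s\le0$ for all $s$ and $\sum_su_s\ge1$, which is impossible. So $z\le0$ on $P_I$. Also $X\subseteq P$.

The idea is to show that after $j$ rounds, a point of positive height survives near every $x\in\conv(X)$ whose entropy sufficiently exceeds $jt$. For this, the height must behave like a continuous variable, up to an error $\eta$, near every sufficiently fractional point. Lemmas~\ref{lem:base} and~\ref{lem:offset} make this precise. They rely on two properties of $c$, which we establish first.

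We grow sets of subset sums greedily, in the manner of Erd\H os and Heilbronn \cite{eh}. Let $I=[-2,2]$, let $\Sigma\subseteq I$ be a finite union of intervals, and let $\mu=\min\{|\Sigma|,|I\setminus\Sigma|\}$. Define
\[
D(a)=\int_{I\cap(I-a)}|1_\Sigma(x+a)-1_\Sigma(x)|\,dx
=\big|((\Sigma+a)\cap I)\setminus\Sigma\big|+\big|((\Sigma-a)\cap I)\setminus\Sigma\big|.
\]
The function $D$ is even and continuous. The shifts that enlarge $\Sigma$ too little form the set
\[
A(\Sigma)=\begin{cases}\{a\in[-1,1]:D(a)<\mu/2\}&\text{if }\mu\le1/\ell,\\
\{a\in[-1,1]:D(a)\le\mu/(30\ell)\}&\text{if }\mu>1/\ell.\end{cases}
\]

\begin{lemma}\label{lem:growth}
$|A(\Sigma)|\le4/\ell$.
\end{lemma}

\begin{proof}
The case $\mu=0$ is trivial. Suppose $0<\mu\le1/\ell$, and let $E$ be the smaller of $\Sigma$ and $I\setminus\Sigma$. For $|a|\le1$ and $x\in E$, at least one of $x\pm a$ lies in $I$. Hence $D(a)\ge\mu-2|E\cap(E+a)|$. So $|E\cap(E+a)|>\mu/4$ on $A(\Sigma)$. As $\int_\R|E\cap(E+a)|\,da=\mu^2$, we get $|A(\Sigma)|\le4\mu$.

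Suppose $\mu>1/\ell$. Put $d=\mu/(30\ell)$ and $A^+=A(\Sigma)\cap[0,1]$. It suffices to show that $|A^+|<1/\ell$. Assume otherwise, and let $a_0=\max A^+\ge1/\ell$.

Let $f$ be the $a_0$-periodic function that agrees with $1_\Sigma$ on $[0,a_0)$. By telescoping, $f$ and $1_\Sigma$ differ on a set of measure at most $D(a_0)\le d$ within each window $[ga_0,(g+1)a_0)\cap I$, $g\in\Z$. The function
\[
D'(a)=\int_0^{a_0}|f(x+a)-f(x)|\,dx
\]
is subadditive on $\R/a_0\Z$. Since $[0,2a_0]\subseteq I$, we have $D'(a)\le D(a)+d\le2d$ on $A^+$. By Proposition~\ref{prop:raikov}, the sum of $\lceil\ell a_0\rceil\le2\ell a_0$ copies of $A^+$ has full measure in this circle. So $D'\le4\ell a_0d$ almost everywhere.

If $\varphi$ is the mean of $f$, then the mean of $D'$ is $2a_0\varphi(1-\varphi)\ge a_0\min\{\varphi,1-\varphi\}$. Hence $\min\{\varphi,1-\varphi\}\le4\ell d$. Up to a null set, $I$ is covered by at most $4\ell$ periods $[ga_0,(g+1)a_0)$, of total length at most $6$. Therefore $\mu\le6\cdot4\ell d+4\ell d=28\ell d<\mu$, a contradiction.
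\end{proof}

A \emph{pair} is an ordered pair $(i,j)$ of indices from the same group. A \emph{reservoir} is a family of disjoint pairs $(i,j)$ with $i\ne j$ such that the subset sums of the differences $c_i-c_j$ meet every subinterval of $I$ of length $\eta$. A \emph{choice of anchors} selects one index from each group. We then write $i^*$ for the anchor of the group containing $i$.

\begin{lemma}\label{lem:coef}
There are an integer $k_0=\Theta(bL)$ and a vector $c\in[0,1]^n\cap\eta^3\Z^n$ with the following properties.
\begin{enumerate}
\item[(a)] For every choice of anchors and every real $\theta$ with $\frac12\le|\theta|\le\eta^{-2}$, at most $k_0$ indices $i$ satisfy $\|\theta(c_i-c_{i^*})\|_\Z\le1/\ell$.
\item[(b)] Every set of $k_0$ indices contains a reservoir.
\end{enumerate}
\end{lemma}

\begin{proof}
Draw $c_1,\dots,c_n$ independently and uniformly from $[0,1]$. We consider two kinds of \emph{test sets} in $[-1,1]$.

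For the first kind, fix a $(1/\ell)$-net of size $O(\ell\eta^{-2})$ in the range of $\theta$. For each net point $\theta'$, take $\{a\in[-1,1]:\|\theta'a\|_\Z\le3/\ell\}$. Its measure is at most $(2|\theta'|+3)\cdot6/(\ell|\theta'|)\le48/\ell$.

For the second kind, take any sequence of $h\le6b$ pairs, with differences $a_1,\dots,a_h$. Put
\begin{equation}\label{eq:sigma}
\Sigma_0=[0,\eta/4],\qquad\Sigma_g=\Sigma_{g-1}\cup\big((\Sigma_{g-1}+a_g)\cap I\big),
\end{equation}
and take $A(\Sigma_h)$. This set depends on at most $12b$ coordinates of $c$. Its measure is at most $4/\ell$ by Lemma~\ref{lem:growth}.

There are $2^{O(bL)}$ ways to specify a test set $A$ and a choice of anchors. Fix one, and call $i$ \emph{bad} if $c_i-c_{i^*}\in A$. Condition on the coordinates of the anchors and on those that determine $A$. The other indices are then bad independently, each with probability at most $48/\ell$. Let $K=\lceil C_0bL\rceil$. The probability that at least $K$ of them are bad is at most
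\[
\binom nK(48/\ell)^K\le(48\eu r/K)^K\le2^{-K}.
\]
If the absolute constant $C_0$ is large enough, a union bound gives a vector $c$ for which the number of bad indices is always at most $K+12b+r\le2K$. Put $k_0=3K$. The test sets of the first kind give (a), even with $2/\ell$ in place of $1/\ell$.

For (b), let $|S|=k_0$. Suppose that fewer than $6b$ disjoint pairs in $S$ have been chosen, and let $\Sigma$ be the set they produce in (\ref{eq:sigma}). Stop if $|I\setminus\Sigma|<\eta/4$. Otherwise, more than $2K$ indices of $S$ are unused. Choose the anchors among these in every group where this is possible. Then some unused $i\in S$ has $c_i-c_{i^*}\notin A(\Sigma)$, and $i\ne i^*$ because $0\in A(\Sigma)$. Appending one of $(i,i^*)$ and $(i^*,i)$ increases $|\Sigma|$ by at least $\mu/4$ if $\mu\le1/\ell$, and by at least $\mu/(60\ell)$ otherwise. The process therefore stops within
\[
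\log_{5/4}(4/\eta)+O(\ell L)+\log_{4/3}(4/\eta)<6b
\]
steps.

At that time, $\Sigma$ meets the middle quarter of every subinterval of $I$ of length $\eta$. Each point of $\Sigma$ is within $\eta/4$ of a subset sum. So some subset sum is within $3\eta/8$ of the midpoint of that subinterval.

Finally, round each $c_i$ down to a multiple of $\eta^3$. This changes $\theta(c_i-c_j)$ by at most $\eta\le1/\ell$, and the subset sums above by at most $6b\eta^3\le\eta/8$. Hence (a) and (b) hold for the rounded vector.
\end{proof}

From now on, $c$ is fixed as in Lemma~\ref{lem:coef}. Thus $P$ has polynomial encoding length and does not depend on $t$. For $x\in[0,1]^n$, put
\[
m_i(x)=\min\{x_i,1-x_i\},\qquad m(x)=\sum_im_i(x).
\]
Let $k_1=21k_0$, and let
\[
T=\Big\{x\in[0,1]^n:\ u_s(x)\le1\text{ for all }s,\ \ \sum_su_s(x)\ge0\Big\}.
\]
Every point of $T$ with nonpositive height lies in $P$.

\begin{lemma}\label{lem:base}
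If $p\in T$, $m(p)\ge k_1$ and $z(p)\le-\eta$, then $p\in P_I$.
\end{lemma}

\begin{proof}
For each $i$, choose one of $[0,\frac12]$ and $[\frac12,1]$ that contains $p_i$. The function $m$ is affine on the product of these intervals. Intersect this box with the $r+2$ equations that fix $m,z,u_1,\dots,u_r$ to their values at $p$. Each vertex of the resulting polytope satisfies the hypotheses of the lemma, and has at most $r+2$ coordinates outside $\{0,\frac12,1\}$. By convexity we may assume that $p$ is such a vertex. Then at least $2k_1-r-2\ge40k_0$ coordinates of $p$ equal $\frac12$.

By Lemma~\ref{lem:coef}(b), these coordinates contain $40$ disjoint reservoirs. Let $\mathcal A$ be the set of all their pairs. Put $\gamma_{ij}=(c_i-c_j)/2$ for $(i,j)\in\mathcal A$, and $\Gamma=\|\gamma\|_1$. For each reservoir $J$, put $\tau_J=-\sum_{\alpha\in J}\gamma_\alpha$. Then
\begin{equation}\label{eq:dense}
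\{\gamma_J\xi_J:\xi_J\in\{\pm1\}^J\}\text{ meets every subinterval of }[\tau_J-2,\tau_J+2]\text{ of length }\eta.
\end{equation}
In particular $\|\gamma_J\|_1\ge1$, and so $\Gamma\ge40$.

\medskip\noindent\emph{Claim.} Every $\xi\in\R^{\mathcal A}$ with $\|\xi\|_\infty\le\frac1{40}$ is a convex combination of vectors $\xi'\in\{\pm1\}^{\mathcal A}$ with $|\gamma\xi'-\gamma\xi|\le\eta$.

\medskip
It suffices to find, for each $a\in\R^{\mathcal A}$, such a vector $\xi'$ with $a\xi'\ge a\xi$. Choose $\theta\in\R$ minimizing $\|a-\theta\gamma\|_1$, and put $\bar a=a-\theta\gamma$ and $A=\|\bar a\|_1$. By linear programming duality, there is $\zeta\in[-1,1]^{\mathcal A}$ with $\gamma\zeta=0$ and $\bar a\zeta=A$.

Among the $40$ reservoirs, some $J$ has both $\|\bar a_J\|_1\le A/20$ and $\|\gamma_J\|_1\le\Gamma/20$. Let $N=\mathcal A\setminus J$ and $\beta=\gamma\xi-\tau_J$. Then
\[
|\beta-\gamma_N\zeta_N|\le\tfrac\Gamma{40}+\tfrac\Gamma{20}+\tfrac\Gamma{20}=\tfrac\Gamma8 .
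\]
Moving $\zeta_N$ to $\sign(\gamma_N)$ raises $\gamma_N\zeta_N$ by at least $0.9\Gamma$, and moving it to $-\sign(\gamma_N)$ lowers it by at least $0.9\Gamma$. So the value $\beta$ is reached within one seventh of one of these moves. It follows that
\[
\max\{\bar a_N\zeta':\zeta'\in[-1,1]^N,\ \gamma_N\zeta'=\beta\}\ge A-\tfrac A{20}-\tfrac{2A}7\ge\tfrac A2 .
\]
An optimal vertex of this program has at most one coordinate outside $\{\pm1\}$. Round it in a direction that does not decrease the objective. As $\|\gamma\|_\infty\le\frac12$, this gives $\xi'_N\in\{\pm1\}^N$ with $\bar a_N\xi'_N\ge A/2$ and $|\gamma_N\xi'_N-\beta|\le1$.

By (\ref{eq:dense}), we can choose $\xi'_J$ so that $\gamma\xi'-\gamma\xi$ lies in $[0,\eta]$ if $\theta\ge0$, and in $[-\eta,0]$ otherwise. Then $\theta\gamma\xi'\ge\theta\gamma\xi$ and $\bar a\xi'\ge\frac A2-\frac A{20}\ge\frac A{40}\ge\bar a\xi$. Adding these inequalities proves the claim.

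\medskip
Let $T'$ consist of the points of $T$ in which all coordinates used by $\mathcal A$ equal $\frac12$. Each pair contributes $1$ to the sum of its group. Hence, in the other coordinates, $T'$ is given by a laminar system with integer right-hand sides. By total unimodularity, its vertices are integral in those coordinates. The kernel of any subsystem is spanned by vectors of the forms $e^i$ and $e^i-e^j$. Adjacent vertices thus differ by one such vector, up to sign, and their heights differ by at most $1$.

Every vertex of $T'\cap\{x:z(x)=z(p)\}$ lies on a face of $T'$ of dimension at most one. Therefore $p=\E w$ for a random vertex $w$ of $T'$ with $|z(w)-z(p)|\le1$. Define
\[
w[\xi]=w+\frac12\sum_{(i,j)\in\mathcal A}\xi_{ij}(e^i-e^j),\qquad\xi^w=\frac{z(p)-z(w)}\Gamma\,\sign(\gamma).
\]
The point $w[\xi]$ has the same group sums as $w$, and its height is $z(w)+\gamma\xi$. In particular, $w[\xi^w]$ has height $z(p)$. Since $\E\xi^w=0$, we have $p=\E\,w[\xi^w]$. Since $\|\xi^w\|_\infty\le\frac1{40}$, the claim writes $w[\xi^w]$ as a convex combination of integer points of $T$ of height at most $z(p)+\eta\le0$. These points lie in $P$.
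\end{proof}

The next lemma shows that a small perturbation can set the height almost exactly while preserving any $t$ integrality conditions. We measure perturbations of $y\in[0,1]^n$ by the symmetric convex set
\[
B(y)=\{v\in\R^n:\ |v_i|\le m_i(y)\text{ for all }i,\ \ |v(G_s)|\le1\text{ for all }s\}.
\]

\begin{lemma}\label{lem:offset}
For each $t$ there is a constant $C_t$ such that the following holds for all large $n$. Let $y\in[0,1]^n$ with $m(y)\ge k_1$, let $\Pi\in\Z^{t\times n}$, and let $|\tau|\le1$. Then there is $v\in\frac{C_t\ell}{m(y)}B(y)$ with
\[
\ones v=1,\qquad\Pi v\in\Z^t,\qquad\tau-\eta\le cv\le\tau .
\]
\end{lemma}

\begin{proof}
Write $m_i=m_i(y)$ and $m=m(y)$. We construct $v$ as a sum $\omega+f$. The vector $\omega$ supplies the coordinate sum, and $f$ corrects the height.

Give each vector $a^i=(\Pi e^i,1)\in\R^{t+1}$ a budget $m_i$. Among the vectors with positive remaining budget, choose a basis of their span that has maximum volume. Spend the budgets of its members at unit rate until one runs out, and repeat. This process lasts for a time of at least $m/(t+1)$.

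Let $i_0$ be an index whose budget lasts until the end. By Cramer's rule, $a^{i_0}$ is at all times a combination of the current basis with coefficients in $[-1,1]$. Averaging these coefficients over time gives $\omega\in\R^n$ with
\[
\Pi\omega=\Pi e^{i_0}\in\Z^t,\qquad\ones\omega=1,\qquad|\omega_i|\le(t+1)m_i/m .
\]
Thus $\omega\in\frac{(t+1)\ell}mB(y)$, and $\tau'=\tau-c\omega$ satisfies $|\tau'|\le t+2$.

Now consider all pairs $\alpha=(i,j)$ with $m_im_j>0$, allowing $i=j$. If $i,j\in G_s$, put
\[
g^\alpha=e^i-e^j,\qquad\gamma_\alpha=c_i-c_j,\qquad w_\alpha=\frac{m_im_j}{\sum_{h\in G_s}m_h}.
\]
The weights $w_\alpha$ sum to $m$. Let $\frac12\le|\theta|\le\eta^{-2}$. In each group of positive mass, choose the anchor $j$ at random with probability proportional to $m_j$. Taking expectations in Lemma~\ref{lem:coef}(a) shows that the pairs with $\|\theta\gamma_\alpha\|_\Z\le1/\ell$ have total weight at most $k_0/2\le m/4$. Put $\Delta=m/(4\ell)$. Every set $W$ of pairs of weight at least $m/2$ then satisfies
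\begin{equation}\label{eq:dioph}
\sum_{\alpha\in W}w_\alpha\|\theta\gamma_\alpha\|_\Z\ge\Delta\qquad\text{for }\tfrac12\le|\theta|\le\eta^{-2}.
\end{equation}

Fix such a set $W$. Taking $\theta=1$ gives $\sum_Ww_\alpha|\gamma_\alpha|\ge\Delta$. So there is $\lambda^0\in\R^W$ with $\gamma\lambda^0=\tau'-\eta/2$ and $|\lambda^0_\alpha|\le(t+3)w_\alpha/\Delta$. With $\Lambda$ as in Proposition~\ref{prop:flat}, let
\[
K=\{\lambda\in\R^W:\ |\lambda_\alpha|\le\Lambda w_\alpha/\Delta\text{ for all }\alpha,\ \ |\gamma\lambda|\le\eta/2\}.
\]
Let $\Pi_W$ be the integer matrix with columns $\Pi g^\alpha$, $\alpha\in W$. Call $W$ \emph{good} if $\Pi_W\lambda\in\Z^t$ for some $\lambda\in\lambda^0+K$.

Suppose $W$ is not good. Then $\Pi_W\neq0$. Let the rows of $\Pi'$ form a basis of the lattice generated by the rows of $\Pi_W$. The convex body $\Pi'(\lambda^0+K)$ has no integer point. By Proposition~\ref{prop:flat}, this lattice contains a nonzero vector $\pi\in\Z^W$ with $\max_{\lambda\in K}\pi\lambda\le\Lambda/2$. By linear programming duality, there is $\theta\in\R$ with
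\[
\frac\Lambda\Delta\sum_{\alpha\in W}w_\alpha|\pi_\alpha-\theta\gamma_\alpha|+\frac{|\theta|\eta}2\le\frac\Lambda2 .
\]
So $|\theta|\le\Lambda/\eta\le\eta^{-2}$ and $\sum_Ww_\alpha|\pi_\alpha-\theta\gamma_\alpha|\le\Delta/2$. By (\ref{eq:dioph}), we must have $|\theta|<\frac12$. Then $|\pi_\alpha-\theta\gamma_\alpha|\ge\frac12$ on the support of $\pi$, so this support has weight at most $\Delta$. Deleting it from $W$ lowers the rank of $\Pi_W$.

Start with all pairs and repeat this deletion. It can occur at most $t$ times, and $t\Delta\le m/2$ for large $n$. So we reach a good set $W$. Let $\lambda$ witness this, and put $f=\sum_W\lambda_\alpha g^\alpha$. Then $\Pi f\in\Z^t$, all group sums of $f$ vanish, and $\tau'-\eta\le cf\le\tau'$. Moreover,
\[
|f_i|\le2m_i(\Lambda+t+3)/\Delta=8(\Lambda+t+3)\,\ell m_i/m .
\]
Hence $v=\omega+f$ has the required properties, with $C_t=8\Lambda+9t+25$.
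\end{proof}

We now combine Theorem~\ref{thm:entropy} with Lemmas~\ref{lem:base} and~\ref{lem:offset}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $t$, and write $P^j=tLC^j(P)$, $Q=\conv(X)$ and $H=H_X$. Recall that $Q\subseteq P_I$, and that $u_s=0$ and $-\eta\le z\le0$ on $Q$. Put $k=2k_1L=\Theta(\ell L^5)$.

Subadditivity of entropy and concavity of the binary entropy function give $H(y)\le m(y)\log(\eu n/m(y))$ for $y\in Q$. This bound is at most $\eu L<k$ if $m(y)\le\eu$, and at most $m(y)L$ otherwise. Thus
\begin{equation}\label{eq:mass}
H(y)\ge k\quad\Longrightarrow\quad m(y)\ge H(y)/L\ge2k_1 .
\end{equation}
For $0\le j\le n$, define
\[
\sigma_j=\frac{C_t\ell L}{k+jt},\qquad\alpha_j=\frac1{2n}\prod_{i=0}^{j-1}(1-4\sigma_i),\qquad h_j(x)=\alpha_j\big(H(x)-k-jt\big)-j\eta .
\]
For large $n$ we have $\sigma_j\le\sigma_0\le\frac18$ and $\sum_{i<n}\sigma_i\le C_t\ell L^2$. Since $1-a\ge4^{-a}$ on $[0,\frac12]$ and $b\ge\ell L^3$, we obtain
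\begin{equation}\label{eq:alpha}
\alpha_j\ge\frac1{2n}\,2^{-8C_t\ell L^2}>(n+1)\eta
\end{equation}
for large $n$. We prove the following statement by induction on $j\le n$.

\begin{quote}
$(*_j)$\quad If $x\in Q$, $H(x)\ge k+jt$, $v\in\sigma_jB(x)$, $\ones v=1$ and $z(x+v)\le h_j(x)$, then $x+v\in P^j$.
\end{quote}

For $j=0$, the point $x+v$ lies in the cube and has $z\le\frac12$, $u_s\le\frac18$ and $\sum_su_s=1$. So it lies in $P$.

Assume $(*_j)$, and let $x,v$ satisfy the hypotheses of $(*_{j+1})$. Fix $\Pi\in\Z^{t\times n}$, and let
\[
R=\conv\{y\in P^j:\Pi y\in\Z^t\}\supseteq P_I .
\]
We must show that $x+v\in R$.

Let $y\in Q$ be the random point given by Theorem~\ref{thm:entropy}. To each value of $y$ we attach a vector $v^y\in\sigma_jB(y)$ such that
\begin{equation}\label{eq:child}
y+v^y\in R,\qquad\ones v^y\le1,\qquad z(y+v^y)\ge h_j(y)-\eta .
\end{equation}
If $H(y)<k+jt$, take $v^y=0$. This works because $y\in P_I$, $z(y)\ge-\eta$ and $h_j(y)\le0$. If $H(y)\ge k+jt$, apply Lemma~\ref{lem:offset} with $\tau=h_j(y)-z(y)\in[-1,1]$. By (\ref{eq:mass}) the lemma applies, and the resulting vector $v^y$ lies in $\sigma_jB(y)$. Then $y+v^y\in P^j$ by $(*_j)$, and $\Pi(y+v^y)\in\Z^t$. So (\ref{eq:child}) holds in this case too.

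Let $\bar v=\E v^y$. Each $m_i$ is concave, so $\bar v\in\sigma_jB(x)$. Taking expectations in (\ref{eq:child}) gives $x+\bar v\in R$, $\ones\bar v\le1$ and
\[
z(x+\bar v)\ge\alpha_j\big(H(x)-k-(j+1)t\big)-(j+1)\eta .
\]
Put $\rho=4\sigma_j$, and define $p$ by
\begin{equation}\label{eq:comb}
x+v=(1-\rho)(x+\bar v)+\rho p .
\end{equation}
Then $p-x=(v-(1-\rho)\bar v)/\rho\in\frac12B(x)$ and $\ones(p-x)\ge1$. Hence $p\in T$, and $m(p)\ge m(x)/2\ge k_1$ by (\ref{eq:mass}). Since $\alpha_{j+1}=(1-\rho)\alpha_j$, we also have
\[
\rho\,z(p)\le h_{j+1}(x)-(1-\rho)z(x+\bar v)\le-\rho(j+1)\eta .
\]
Lemma~\ref{lem:base} now gives $p\in P_I\subseteq R$, and (\ref{eq:comb}) gives $x+v\in R$. As $\Pi$ was arbitrary, $(*_{j+1})$ follows.

Finally, let $x$ be the average of the points of $X$. By (\ref{eq:size}), $H(x)=\log|X|\ge n-2b$. Let $j=\lfloor(n-2b-k-1)/t\rfloor$. We may assume that $j\ge0$, since otherwise the claimed bound is trivial. Then $H(x)\ge k+jt+1$, so (\ref{eq:alpha}) gives $h_j(x)\ge\alpha_j-j\eta>\eta$.

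Lemma~\ref{lem:offset} with $\Pi=0$ provides $v\in\sigma_jB(x)$ with $\ones v=1$ and $0<z(x+v)\le h_j(x)$. The point $x+v$ lies in $P^j$ by $(*_j)$. It does not lie in $P_I$, because its height is positive. The $t$-dimensional lattice rank of $P$ is therefore at least
\[
j+1>\frac{n-2b-k-1}t\ge\frac1t\Big(n-C\,\frac nr\log^5n\Big)
\]
for an absolute constant $C$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{balas} E. Balas. Disjunctive programming: properties of the convex hull of feasible points. \emph{Discrete Appl. Math.} 89, 1998.

\bibitem{bo} A. Basu and T. Oertel. Centerpoints: a link between optimization and convex geometry. \emph{SIAM J. Optim.} 27, 2017.

\bibitem{bi} C. Beck and R. Impagliazzo. Strong ETH holds for regular resolution. \emph{STOC}, 2013.

\bibitem{bn} A. Bhardwaj and V. Narayanan. A polynomial bound on split rank. arXiv:2611.16231, 2026.

\bibitem{bt} I. Bonacina and N. Talebanfard. Improving resolution width lower bounds for $k$-CNFs with applications to the Strong Exponential Time Hypothesis. \emph{Inform. Process. Lett.} 116, 2016.

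\bibitem{bghmp} J. Buresh-Oppenheim, N. Galesi, S. Hoory, A. Magen and T. Pitassi. Rank bounds and integrality gaps for cutting planes procedures. \emph{Theory Comput.} 2, 2006.

\bibitem{cdsfg} M. Conforti, A. Del Pia, M. Di Summa, Y. Faenza and R. Grappe. Reverse Chv\'atal--Gomory rank. \emph{SIAM J. Discrete Math.} 29, 2015.

\bibitem{cks} W. Cook, R. Kannan and A. Schrijver. Chv\'atal closures for mixed integer programming problems. \emph{Math. Program.} 47, 1990.

\bibitem{cl} G. Cornu\'ejols and Y. Li. On the rank of mixed 0,1 polyhedra. \emph{Math. Program.} 91, 2002.

\bibitem{ddg} S. Dash, S. S. Dey and O. G\"unl\"uk. On mixed-integer sets with two integer variables. \emph{Oper. Res. Lett.} 39, 2011.

\bibitem{dd} S. Dash and Y. Dubey. On polytopes with linear rank with respect to generalizations of the split closure. arXiv:2110.04344, 2021.

\bibitem{dg} S. Dash and O. G\"unl\"uk. On $t$-branch split cuts for mixed-integer programs. \emph{Math. Program.} 141, 2013.

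\bibitem{doignon} J.-P. Doignon. Convexity in cristallographical lattices. \emph{J. Geometry} 3, 1973.

\bibitem{eh} P. Erd\H os and H. Heilbronn. On the addition of residue classes mod $p$. \emph{Acta Arith.} 9, 1964.

\bibitem{hlw} S. Hoory, N. Linial and A. Wigderson. Expander graphs and their applications. \emph{Bull. Amer. Math. Soc.} 43, 2006.

\bibitem{kl} R. Kannan and L. Lov\'asz. Covering minima and lattice-point-free convex bodies. \emph{Ann. of Math.} 128, 1988.

\bibitem{kneser} M. Kneser. Summenmengen in lokalkompakten abelschen Gruppen. \emph{Math. Z.} 66, 1956.

\bibitem{lr} Y. Li and J.-P. P. Richard. Cook, Kannan and Schrijver's example revisited. \emph{Discrete Optim.} 5, 2008.

\bibitem{pi} P. Pudl\'ak and R. Impagliazzo. A lower bound for DLL algorithms for $k$-SAT. \emph{SODA}, 2000.

\bibitem{rs} T. Rothvo\ss{} and L. Sanit\`a. 0/1 polytopes with quadratic Chv\'atal rank. \emph{Oper. Res.} 65, 2017.

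\end{thebibliography}

\end{document}
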